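# A SHORT PROOF OF THE CONVERGENCE RATE FOR PENALIZED SPLINES IN THE FUNCTIONAL LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* A scalar response is predicted from a random curve by a linear functional whose coefficient is estimated by penalized splines. Cardot, Ferraty and Sarda (2003) showed that this estimator is unique with probability tending to one, and bounded its prediction error. Their setting is a bounded predictor with injective covariance operator, a Hölder smooth coefficient, and a smoothing parameter that does not vanish too fast. We give a short, self-contained proof of their theorem. In coordinates that reduce the expected penalized criterion to a sum of squares, the empirical minimizer is determined by two sample means, and it is enough to bound their variances. The regression function need not be linear, and the response needs only a second moment. The variance term of the bound also improves by a factor of the order of the number of knots.

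*Key words and phrases:* Convergence, functional linear model, oracle inequality, penalized least squares, splines.

## 1. Introduction

Many regression problems have a curve as their explanatory variable. A chemical concentration may have to be predicted from an absorption spectrum, or yearly rainfall from a temperature record (see Ramsay and Silverman (1997)). The basic description of such data is the *functional linear model*

$$Y=\int_0^1\alpha(t)X(t)\,dt+\varepsilon, \tag{1}$$

in which the error $\varepsilon$ is uncorrelated with the curve $X$, and $\alpha$ is to be estimated from $n$ independent copies of $(X,Y)$.

Least squares must be regularized in this model. Building on Hastie and Mallows (1993) and Marx and Eilers (1999), Cardot, Ferraty and Sarda (2003), hereafter CFS, work with splines on $k$ equal intervals and penalize the squared norm of the $m$th derivative with a weight $\rho$. Their main result, Theorem 3.1, assumes a bounded predictor with injective covariance operator, a response with bounded conditional mean and variance, and a coefficient of Hölder smoothness $p$ not exceeding the degree of the splines. It further assumes that $\rho\sim n^{-(1-\delta_0)/2}$ for some $0<\delta_0<1$ and that $\rho k^{2(m-p)}\to0$. It states that the estimator is uniquely defined with probability tending to one and that its squared prediction error, averaged conditionally on the curves, is

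$$O_p\Big(\frac{k}{n\rho}+k^{-2p}+\rho k^{2(m-p)}+\rho\Big). \tag{2}$$

The proof in CFS is carried out in the B-spline basis. It uses the stability of that basis, eigenvalue bounds for the penalty matrix, and an exponential inequality for the empirical covariance operator. The noise, the linear part of the regression function and its nonlinear part are treated separately. A last step converts the empirical norm into the prediction norm.

Later work gives better rates for related estimators under other assumptions. Cardot, Crambes, Kneip and Sarda (2007) and Crambes, Kneip and Sarda (2009) study smoothing splines. The second paper obtains minimax rates with a modified penalty, regularity conditions on the curves, and errors independent of them. Kalogridis and Van Aelst (2019) reach the order $n^{-1/2}$ for robust penalized splines, under conditions on the leverages and the smallest eigenvalue of the design matrix.

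The methods closest to ours come from ridge regression. Smale and Zhou (2007), Caponnetto and De Vito (2007) and Hsu, Kakade and Zhang (2014) compare the estimator with the minimizer of the expected penalized criterion, as do Huang and Su (2021) for penalized splines in other models. Hsu, Kakade and Zhang normalize the predictor by the regularized covariance and bound its leverage. They then apply vector and matrix tail inequalities to a three-term decomposition, assuming sub-Gaussian noise. Mourtada and Rosasco (2022) replace tail inequalities by exchangeability and operator convexity, assuming a linear regression function. These ridge analyses give finer bounds than are needed here, but their penalty is a norm, whereas that of CFS vanishes on polynomials of degree less than $m$.

We borrow the centering and the normalization from this literature, and control the normalized Gram matrix by its second moment, as Newey (1997) does for series estimators. Our contribution is to show that these devices, together with a Poincaré-type inequality, reduce the theorem of CFS to a single quadratic identity, equation (11) below. The error is not split into noise and misspecification, and neither B-splines nor the empirical norm appear. The only probabilistic tools are the variance of a sample mean and Markov's inequality. The two deterministic lemmas we need are classical, and both are proved in full.

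Section 2 fixes the notation. The estimator and the theorem are presented in Section 3, and the proof is in Section 4.

## 2. The Functional Linear Model

Let $H=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The pair $(X,Y)$ takes values in $H\times\mathbb R$ and has finite second moments. Errors are measured in the prediction seminorm

$$\|u\|_2^2=E\langle u,X\rangle^2,\qquad u\in H .$$

For centered $X$, as in CFS, this equals $\langle\Gamma u,u\rangle$, where $\Gamma$ is the covariance operator. Centering plays no role below.

We do not suppose that $E(Y\mid X)$ is linear. As in CFS, $\alpha\in H$ is assumed to minimize $E(Y-\langle\beta,X\rangle)^2$ over $\beta\in H$. The residual $\varepsilon=Y-\langle\alpha,X\rangle$ is then orthogonal to every $\langle u,X\rangle$, so that

$$E(Y-\langle\beta,X\rangle)^2=E\varepsilon^2+\|\beta-\alpha\|_2^2,\qquad\beta\in H. \tag{3}$$

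The observations $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$. We write $E_n$ for the average over the sample.

## 3. The Penalized Spline Estimator

Fix integers $0\le m<q$. Let $S_{qk}$ be the space of functions in $C^{q-1}[0,1]$ that are polynomials of degree at most $q$ between consecutive knots $0,1/k,\dots,1$. Its dimension is $d=q+k$. The estimator $\widehat\alpha_{PS}$ minimizes

$$F_n(s)=E_n(Y-\langle s,X\rangle)^2+\rho\|s^{(m)}\|^2,\qquad s\in S_{qk}, \tag{4}$$

where $k=k_n\ge1$ and $\rho=\rho_n>0$ are deterministic. Written in the B-spline basis, this is problem (9) of CFS. When the minimizer is not unique, any measurable choice may be made.

We use the following assumptions.

(H.0) $\|\pi\|_2>0$ for every nonzero polynomial $\pi$ of degree less than $m$.

(H.1) $\|X\|\le C_1<\infty$ a.s.

(H.2) $EY^2\le C_2<\infty$.

(H.3) $\alpha$ has $p'$ derivatives and $|\alpha^{(p')}(x)-\alpha^{(p')}(y)|\le C_3|x-y|^\nu$ on $[0,1]$, where $\nu\in[0,1]$ and $p=p'+\nu\le q$.

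**Theorem 3.1.** *Assume* (H.0)–(H.3). *Suppose that $\rho\le1$ for large $n$ and that*

$$\frac{\min(k,\rho^{-1})}{n\rho}\longrightarrow0. \tag{5}$$

*Then*

(i) *with probability tending to one, the criterion* (4) *has exactly one minimizer;*

(ii) $E\big(\|\widehat\alpha_{PS}-\alpha\|_2^2\mid X_1,\dots,X_n\big)=O_p\Big(\dfrac1{n\rho}+k^{-2p}+\rho k^{2(m-p)}+\rho\Big).$

In the corollary, $\sim$ denotes equality of orders of magnitude.

**Corollary 3.1.** *Assume* (H.0)–(H.3) *and $m\le p$. If $k\sim n^{1/(4p+1)}$ and $\rho\sim n^{-2p/(4p+1)}$ with $p>0$, the conditional expectation in* (ii) *is $O_p(n^{-2p/(4p+1)})$. If $k\sim n^{1/(4p)}$ and $\rho\sim n^{-1/2}$ with $p>1/2$, it is $O_p(n^{-1/2})$.*

Indeed, (5) holds because $n\rho^2\to\infty$ in the first case and $k/(n\rho)\to0$ in the second. In both cases each term in (ii) is $O(\rho)$. The first case is Corollary 3.1 of CFS.

**Remark 1.** Theorem 3.1 contains the theorem of CFS. Assumptions (H.1) and (H.3) are theirs, and their bounds on the conditional mean and variance imply (H.2). Assumption (H.0) follows from the injectivity of $\Gamma$, which they adopt in their Section 2 and use in their Lemma 6.2. Their choice of $\rho$ gives $\rho\to0$ and $n\rho^2\sim n^{\delta_0}\to\infty$, so (5) holds for every $k$. Finally, (ii) implies (2) because $k\ge1$. Their condition $\rho k^{2(m-p)}\to0$ is not needed.

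**Remark 2.** Assumption (H.0) is necessary for (i). Let $\mathcal N$ be the space of polynomials $\pi$ of degree less than $m$ with $\|\pi\|_2=0$. Almost surely, adding an element of $\mathcal N$ to $s$ changes none of $F_n(s)$, $\|s-\alpha\|_2$ and $s^{(m)}$. Thus uniqueness fails if $\mathcal N\neq\{0\}$. Part (ii) still holds in that case. It suffices to apply Lemmas 4.1 and 4.2, with the same proofs, to those splines whose Taylor polynomial of degree $m-1$ at zero lies in a fixed complement of $\mathcal N$.

## 4. Proof of Theorem 3.1

The first lemma shows that the prediction seminorm controls the directions missed by the penalty. The Taylor splitting in its proof also occurs at the end of Section 6 of CFS.

**Lemma 4.1.** *Under* (H.0) *and* (H.1), *there is a constant $\kappa$ such that*

$$\|u\|^2\le\kappa\big(\|u\|_2^2+\|u^{(m)}\|^2\big),\qquad u\in C^m[0,1].$$

**Proof.** The case $m=0$ is trivial. For $m\ge1$, write $u=\pi+R$, where $\pi$ is the Taylor polynomial of degree $m-1$ at zero. The integral form of the remainder gives $\|R\|\le\|u^{(m)}\|$. By (H.0), $\|\cdot\|_2$ is a norm on the finite-dimensional space of polynomials of degree less than $m$. Hence $\|\pi\|\le a\|\pi\|_2$ with $a$ independent of $u$. Since $\|\pi\|_2\le\|u\|_2+C_1\|R\|$, we get

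$$\|u\|\le a\|u\|_2+(1+aC_1)\|u^{(m)}\|,$$

and $\kappa=a^2+(1+aC_1)^2$ will do. $\square$

The next lemma is the whole statistical argument. We write $|\cdot|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix.

**Lemma 4.2.** *Assume* (H.0)–(H.2) *and $0<\rho\le1$, and put $L=\kappa C_1^2/\rho$. There is an event $\Omega_n$, depending only on $X_1,\dots,X_n$, with*

$$P(\Omega_n^c)\le 4L\min(L,d)/n, \tag{6}$$

*on which* (4) *has exactly one minimizer. Moreover, for every $s\in S_{qk}$,*

$$E\big(\|\widehat\alpha_{PS}-\alpha\|_2^2\,\mathbf 1_{\Omega_n}\big)\le\|s-\alpha\|_2^2+\rho\|s^{(m)}\|^2+4C_2L/n. \tag{7}$$

**Proof.** The expected criterion $F(s)=E(Y-\langle s,X\rangle)^2+\rho\|s^{(m)}\|^2$ has quadratic part $Q(s)=\|s\|_2^2+\rho\|s^{(m)}\|^2$. By Lemma 4.1,

$$Q(s)\ge\rho\|s\|^2/\kappa. \tag{8}$$

Thus $F$ has a unique minimizer $\alpha_\rho$ in $S_{qk}$, and $S_{qk}$ has a basis $e_1,\dots,e_d$ that is orthonormal for $Q$. In the coordinates $s_\theta=\alpha_\rho+\sum_j\theta_je_j$,

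$$F(s_\theta)=F(\alpha_\rho)+|\theta|^2. \tag{9}$$

Put $V=(\langle e_j,X\rangle)_{j\le d}$ and $r=Y-\langle\alpha_\rho,X\rangle$. Then

$$|V|^2\le L\ \text{ a.s.},\qquad E|V|^2\le d,\qquad Er^2\le C_2. \tag{10}$$

The first bound follows from (8) and (H.1), since $|V|$ is the maximum of $\langle u,X\rangle$ over $u\in S_{qk}$ with $Q(u)=1$. The second holds because $\|e_j\|_2^2\le Q(e_j)=1$. The third holds because $Er^2\le F(\alpha_\rho)\le F(0)=EY^2$.

The penalty cancels in $F_n-F$, so $F_n(s_\theta)-F(s_\theta)=(E_n-E)(r-\theta^\top V)^2$. Expanding the square and using (9), we obtain

$$F_n(s_\theta)=F_n(\alpha_\rho)+\theta^\top(I+D)\theta-2\theta^\top z, \tag{11}$$

where $D=(E_n-E)(VV^\top)$ and $z=(E_n-E)(rV)$. Each entry of $D$ and $z$ is a centered sample mean. Summing their variances and using (10) gives

$$E|D|^2\le\frac{E|V|^4}{n}\le\frac{L\min(L,d)}{n},\qquad E|z|^2\le\frac{E(r^2|V|^2)}{n}\le\frac{C_2L}{n}.$$

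Let $\Omega_n=\{|D|\le1/2\}$. This event depends only on the curves, and Markov's inequality gives (6). On $\Omega_n$ all eigenvalues of $I+D$ are at least $1/2$. Hence (11) has the unique minimizer $\widehat\theta=(I+D)^{-1}z$, and $|\widehat\theta|\le2|z|$. By (9), on $\Omega_n$ and for every $s\in S_{qk}$,

$$F(\widehat\alpha_{PS})=F(\alpha_\rho)+|\widehat\theta|^2\le F(s)+4|z|^2.$$

Subtract $E\varepsilon^2$ from both sides, apply (3), and drop the penalty on the left. Taking expectations over $\Omega_n$ gives (7). $\square$

It remains to choose $s$. The following approximation result is classical (see de Boor (1978, Chapter XII), whose induction we follow, and Stone (1985, Lemma 8)). We write $\|\cdot\|_\infty$ for the essential supremum norm on $[0,1]$.

**Lemma 4.3.** *Under* (H.3), *there is a constant $C_4$ such that, for every $k\ge1$, some $s\in S_{qk}$ satisfies*

$$\|s-\alpha\|_\infty\le C_4k^{-p},\qquad\|s^{(m)}\|_\infty\le C_4(1+k^{m-p}).$$

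**Proof.** Let $S_{0k}$ denote the step functions on the knot intervals. We prove the following claim by induction on $j$. If $j\le l$ and $g^{(j)}$ is Hölder with exponent $\mu\in[0,1]$ and constant $M$, then some $s\in S_{lk}$ satisfies

$$\|s-g\|_\infty\le M\{(l+1)/k\}^{j+\mu}.$$

For $j=0$, extend $g$ to the right of $1$ by the constant $g(1)$. Apply the moving average $A\phi(t)=k\int_t^{t+1/k}\phi$ a total of $l$ times to the step function $g(\lfloor kt\rfloor/k)$. Since $(A\phi)'(t)=k\{\phi(t+1/k)-\phi(t)\}$ between knots, each application adds one order of smoothness, raises the degree by at most one, and creates no new knot. The result, restricted to $[0,1]$, therefore lies in $S_{lk}$. Its value at $t$ is an average of values of $g$ at points within $(l+1)/k$ of $t$, which proves the claim.

For $j\ge1$, the induction hypothesis gives $\sigma\in S_{l-1,k}$ with $\|g'-\sigma\|_\infty\le\eta=M(l/k)^{j-1+\mu}$. A primitive $\tau$ of $\sigma$ lies in $S_{lk}$, and $g-\tau$ is Lipschitz with constant $\eta$. By the case $j=0$, $g-\tau$ is within $\eta(l+1)/k$ of an element of $S_{lk}$. Adding $\tau$ to that element proves the claim.

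Taking $g=\alpha$, $j=p'$ and $l=q$ gives a spline $s$ satisfying the first bound. For the second, fix a knot interval $J$, and let $T$ be the Taylor polynomial of $\alpha$ of degree $p'$ at its left end. On $J$ we have $|\alpha-T|\le C_3k^{-p}$, so $s-T$ is a polynomial of degree at most $q$ and of size $O(k^{-p})$. Differentiation is a bounded operator on the polynomials of degree at most $q$ on $[0,1]$. Rescaling to $J$ gives $|(s-T)^{(m)}|=O(k^{m-p})$ on $J$. Also $T^{(m)}=O(1)$, because $\alpha,\dots,\alpha^{(p')}$ are bounded. All constants are independent of $J$ and $k$. $\square$

We can now conclude. Since $L=\kappa C_1^2/\rho$ and $d=q+k$, (5) and (6) give $P(\Omega_n^c)\to0$, which proves (i).

Let $W_n$ be the conditional expectation in (ii), and let $b_n$ be the sum of the four terms on its right side. Insert the spline of Lemma 4.3 in (7), and note that $\|s-\alpha\|_2\le C_1\|s-\alpha\|_\infty$. Because $\Omega_n$ depends only on $X_1,\dots,X_n$, this gives $E(W_n\mathbf 1_{\Omega_n})\le C_5b_n$ for large $n$, with $C_5$ independent of $n$. Hence, for every $t>0$,

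$$P(W_n>tb_n)\le P(\Omega_n^c)+C_5/t,$$

which proves (ii). $\square$
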